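# Minimax nonparametric estimation for a stochastic volatility model with leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-price $X$ is observed with step $\delta=n^{-c}$, $0<c<1$, up to time $T=n\delta$. Its variance $V$ is an unobserved stationary diffusion. The drift of $X$ and its correlation with $V$ are unknown functions of $V$. We build data driven least squares estimators of the drift $b$ and the diffusion coefficient $\sigma^2$ of $V$, and of the covariation coefficient of $X$ and $V$. We prove an oracle inequality and matching lower bounds. For $b\in C^{s-1}$ and $\sigma\in C^s$, the minimax quadratic risk has order $T^{-2(s-1)/(2s-1)}+(\sqrt\delta/\ln n)^{s-1}$ for $b$, and $(T/\sqrt\delta)^{-2s/(2s+1)}+(\sqrt\delta/\ln n)^{s}$ for the other two functions. These orders hold for every $c$, and they do not change when the leverage is unknown.

## 1 Introduction

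Let $(W,B)$ be a planar Brownian motion, independent of $V_0$, and let
$$
\begin{cases}
dX_t=\mu(V_t)dt+\sqrt{V_t}\,\big(\rho(V_t)dW_t+\bar\rho(V_t)dB_t\big),\qquad X_0=0,\\
dV_t=b(V_t)dt+\sigma(V_t)dW_t,
\end{cases}\tag{1}
$$
where $\rho=\sin\vartheta$ and $\bar\rho=\cos\vartheta$. The functions $b,\sigma,\mu,\vartheta$ are unknown. The data are $(X_{l\delta})_{0\le l\le n}$, with $\delta=n^{-c}$ for a fixed $c\in(0,1)$, and $T=n\delta$. We want to find how well one can estimate
$$f^{(1)}=b,\qquad f^{(2)}=\sigma^2,\qquad f^{(3)}(v)=\sqrt v\,\sigma(v)\rho(v).$$
The third function measures the leverage effect, since $d\langle X,V\rangle_t=f^{(3)}(V_t)dt$.

Models of this form go back to Hull and White (1987) and Heston (1993). Optimal rates are known for finite dimensional targets. See Hoffmann (2002) and Gloter (2007) for parameters, and Vetter (2015) and Liu (2026) for integrated quantities. Kernel estimators of the coefficient functions were studied by Bandi and Renò (2012, 2018) and Kanaya and Kristensen (2016). These authors insert a spot variance estimate into an estimator designed for an observed diffusion, and give conditions under which the first step error can be neglected. They allow jumps, which we do not.

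Our starting point is Comte, Genon-Catalot and Rozenholc (2007), hereafter CGR, who study penalized least squares when $\mu=\rho=0$. Their adaptive drift estimator attains the direct observation rate of Hoffmann (1999) when $c>3/4$. For $\sigma^2$ they prove an upper bound and leave the minimax rate open. Schmisser (2011, 2012) has related results for diffusions with additive noise. To our knowledge, the minimax rates in (1) have not been determined in the literature.

Suppose that $\sigma$ has regularity $s\ge2$ and $b$ has regularity $s-1$. Put
$$s_1=s-1,\quad s_2=s_3=s,\qquad T_1=T,\quad T_2=T_3=T/\sqrt\delta .$$
We show that the minimax quadratic risk for $f^{(\ell)}$ has the exact order
$$r_n^{(\ell)}=T_\ell^{-2s_\ell/(2s_\ell+1)}+\Big(\frac{\sqrt\delta}{\ln n}\Big)^{s_\ell},\tag{2}$$
and that it is attained without knowing $s$. This improves the theorems of CGR in three ways.

- The condition $c>3/4$ for the drift becomes $c\ge4/(2s+3)$, which is necessary and sufficient. This threshold is at most $4/7$ and tends to $0$ as $s$ grows.
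- The minimax rate for $\sigma^2$ is identified. For every $c$ it is smaller than the bound of CGR by a power of $n$.
- An unknown state dependent leverage and an unknown price drift are allowed, and $f^{(3)}$ is estimated optimally as well.

With leverage, the error of a realized variance depends on the path of $V$ through an unknown law, so it cannot be deconvolved directly. We therefore keep the number of returns per block fixed, subsample the price, and extrapolate the sampling step to zero. In this limit the error is an exact chi-square factor, whatever $\mu$ and $\rho$ are. A second extrapolation, in the number of returns per block, gains the logarithm in (2).

Deconvolution of log-chi-square errors was used for the volatility density by van Es, Spreij and van Zanten (2003). Maillet and Szymanski (2024) combine Richardson extrapolation with deconvolution to estimate the invariant density of a diffusion observed with independent Gaussian noise. Theirs is the closest earlier construction that we know.

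Section 2 gives the assumptions. Section 3 defines a collection of estimators and bounds their risks. Section 4 contains the selection rule and the main theorems. Examples are in Section 5 and proofs in Section 6.

## 2 The assumptions

### 2.1 Model assumptions

We estimate on a compact interval $A$, contained in the interior of a compact interval $A'\subset(0,\infty)$. The space $C^s$ consists of the functions with $\lfloor s\rfloor$ bounded continuous derivatives, the last one being Hölder of order $s-\lfloor s\rfloor$. Fix constants $R$ and $(R_p)_{p\ge1}$. For $s\ge2$, let $\Theta_s$ be the set of models that satisfy the following conditions.

**[A1]** The state space of $V$ is an open interval $I$ with $A'\subset I\subset(0,\infty)$. On $I$, the functions $b$ and $\sigma>0$ are locally Lipschitz, $\mu$ and $\vartheta$ are measurable, and $|b(v)|+\sigma(v)+|\mu(v)|\le R(1+v)$.

**[A2]** The scale function is unbounded at both ends of $I$ and the speed measure is finite. The variable $V_0$ has the stationary density $\pi$, and $\mathbb EV_0^p\le R_p$ for all $p\geq 1$.

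**[A3]** The $\beta$-mixing coefficients of $V$ satisfy $\beta_V(t)\le Re^{-t/R}$.

**[A4]** On $A'$, both $\sigma$ and $\pi$ lie between $1/R$ and $R$. The norms of $b$ and $\mu$ in $C^{s-1}(A')$, of $\sigma$ in $C^s(A')$ and of $\vartheta$ in $C^{s+1}(A')$ are at most $R$.

The pairing of the regularities of $b$ and $\sigma$ is that of Gobet, Hoffmann and Reiß (2004). Every model satisfying the assumptions of CGR belongs to $\Theta_2$ for suitable constants. We do not need their assumption [A5] on the law of the realized variance.

Let $(\mathcal F_t)$ be the filtration generated by $V_0,W,B$, and let $\mathcal F^{t}$ be generated by $(V_u,X_u-X_t)_{u\ge t}$.

**Proposition 2.1.** *Under [A1]–[A3], the $\beta$-mixing coefficient between $\mathcal F_t$ and $\mathcal F^{t+u}$ is at most $Re^{-u/R}$. Their maximal correlation is at most $e^{-u/R}$.*

### 2.2 Spaces of approximation

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$. Let $(S_m)_{m\in\mathcal M_n}$ be any collection of at most $2\ln n$ subspaces of $\mathbb L^2(A)$, with finite dimensions $D_m\ge1$. The orthogonal projection of $f$ on $S_m$ is denoted by $f_m$.

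We fix an arbitrary $\bar s\ge2$, assume $2\le s\le\bar s$, and set $J=\lceil\bar s\rceil+2$. The *dyadic collection* consists of the spaces of piecewise polynomials of degree at most $J$ on $2^m$ equal cells, for $2^m\le n$.

## 3 Mean squares estimators of the coefficients

### 3.1 Corrected regression equations

For integers $k,j$, put $\Delta=kj\delta$ and
$$\hat V_i=\frac1\Delta\sum_{l=1}^k\big(X_{i\Delta+lj\delta}-X_{i\Delta+(l-1)j\delta}\big)^2 .$$
The responses are $Y_i^{(0)}=1$ and
$$
\begin{aligned}
Y^{(1)}_i&=(\hat V_{i+2}-\hat V_{i+1})/\Delta,\\
Y^{(2)}_i&=(\hat V_{i+4}-\hat V_{i+1})(\hat V_{i+3}-\hat V_{i+2})/\Delta,\\
Y^{(3)}_i&=(\hat V_{i+3}-\hat V_{i+1})(X_{(i+3)\Delta}-X_{(i+2)\Delta})/\Delta .
\end{aligned}
$$
The two factors in each product use different blocks, so no squared error appears. We also set $f^{(0)}=1$ and $s_0=s$.

Let $K$ be a kernel whose Fourier transform $K^*$ is real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Put $K_h=K(\cdot/h)/h$. Let $\Upsilon$ have the law $\chi^2_k/k$, and define
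$$\varphi_k(\xi)=\mathbb E\Upsilon^{\mathrm i\xi}=\Big(\frac2k\Big)^{\mathrm i\xi}\frac{\Gamma(k/2+\mathrm i\xi)}{\Gamma(k/2)},\qquad K_{k,h}(y)=\frac1{2\pi}\int e^{\mathrm i\xi y}\frac{K^*(h\xi)}{\varphi_k(\xi)}\,d\xi .$$
Then
$$\mathbb EK_{k,h}(y+\ln\Upsilon)=K_h(y).\tag{3}$$
Let $\phi_v(u)=v^{-1}K_{k,h}(\ln u-\ln v)$, with $\phi_v(0)=0$. From the first third of the sample, compute
$$g^{(\ell)}_{k,j,h}(v)=\frac1N\sum_{i=0}^{N-1}\phi_v(\hat V_i)Y_i^{(\ell)},\qquad N=\lfloor T/(3\Delta)\rfloor-4 .$$

Fix $\kappa\in(0,1]$. For an integer $L\ge1$ and $0\le i<L$, put
$$h_L^2=\frac{\sqrt\delta}{1+\kappa L},\qquad k_i=(L+i)\Big\lceil\frac{\delta^{-1/2}}L\Big\rceil,\qquad\alpha_i=\prod_{0\le i'<L,\ i'\ne i}\frac{L+i'}{i'-i}.$$
The $\alpha_i$ are the Lagrange weights for extrapolation from the nodes $k_i$ to $0$. The corrected statistics are
$$\check g^{(\ell)}_L=\sum_{i=0}^{L-1}\alpha_i\sum_{j=1}^J(-1)^{j-1}\binom Jj\,g^{(\ell)}_{k_i,j,h_L},\qquad\check\pi_L=\check g_L^{(0)}.\tag{4}$$
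The relation $\check g_L^{(\ell)}=f^{(\ell)}\check\pi_L+\text{error}$ serves as our regression equation.

Below, $\kappa_0>0$ is a small constant that depends only on $c,\bar s,R,A$, and $C_*$ is a numerical constant. Constants $C$ may depend on $c,s,\bar s,\kappa,K$ and on the constants defining $\Theta_s$. All statements hold for large $n$, uniformly over $\Theta_s$.

**Proposition 3.1.** *Let $\kappa\le\kappa_0$ and $1\le L\le\kappa\ln n$.*

*(i) For $\ell=0,\dots,3$, $\ \sup_A|\mathbb E\check g^{(\ell)}_L-f^{(\ell)}\pi|\le C(\sqrt\delta/L)^{s_\ell/2}$.*

*(ii) For $\ell=1,2,3$ and $t\in\mathbb L^2(A)$, $\ \operatorname{Var}\langle t,\check g^{(\ell)}_L-f^{(\ell)}\check\pi_L\rangle\le Ce^{C_*L}\|t\|^2/T_\ell$.*

*(iii) With probability at least $1-Cn^{-4}$, we have $1/(2R)\le\check\pi_L\le2R$ on $A$.*

### 3.2 Mean squares contrast and risk of the estimators

For $\ell=1,2,3$, define
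$$\gamma^{(\ell)}_L(t)=\int_At^2\check\pi_L-2\int_At\,\check g^{(\ell)}_L,\qquad\hat f^{(\ell)}_{m,L}=\arg\min_{t\in S_m}\gamma_L^{(\ell)}(t).$$
If $\check\pi_L$ is not positive on $A$, we set $\hat f^{(\ell)}_{m,L}=0$. Write $[t]_n=\max(-n,\min(t,n))$.

**Proposition 3.2.** *Under the conditions of Proposition 3.1,*
$$\mathbb E\big\|[\hat f^{(\ell)}_{m,L}]_n-f^{(\ell)}\big\|^2\le C\,\mathcal R^{(\ell)}(m,L),$$
*where*
$$\mathcal R^{(\ell)}(m,L)=\|f^{(\ell)}_m-f^{(\ell)}\|^2+e^{C_*L}\frac{D_m}{T_\ell}+\Big(\frac{\sqrt\delta}L\Big)^{s_\ell}.$$

The first two terms are the usual squared bias and variance. The third is the cost of not observing $V$. Increasing $L$ reduces it but inflates the variance.

## 4 Data driven estimators and their optimality

### 4.1 Result for the data driven estimators

Fix an integer $\bar L\geq1$. Let $\bar\gamma^{(\ell)}$ be the contrast $\gamma^{(\ell)}_{\bar L}$ computed from the last third of the sample. Choose $(\hat m,\hat L)$ to minimize $\bar\gamma^{(\ell)}(\hat f^{(\ell)}_{m,L})$ over $m\in\mathcal M_n$ and $1\le L\le\bar L$. Set $\tilde f^{(\ell)}=[\hat f^{(\ell)}_{\hat m,\hat L}]_n$.

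**Theorem 4.1.** *Assume [A1]–[A4] with $2\le s\le\bar s$. Let $\kappa\le\kappa_0$ and $1\le\bar L\le\kappa\ln n$. For $\ell=1,2,3$,*
$$\mathbb E\|\tilde f^{(\ell)}-f^{(\ell)}\|^2\le C\inf_{m\in\mathcal M_n,\ L\le\bar L}\mathcal R^{(\ell)}(m,L)+C\bar Le^{C_*\bar L}\,\frac{\ln n}{T_\ell}.\tag{5}$$
*With the dyadic collection and $\bar L=\lfloor\kappa\ln n\rfloor$, we have, for every $s\in[2,\bar s]$,*
$$\sup_{\Theta_s}\mathbb E\|\tilde f^{(\ell)}-f^{(\ell)}\|^2\le Cr_n^{(\ell)}.\tag{6}$$

To compare with CGR under their own assumptions, take $s=2$ and $\bar L=1$. Then (5) reads
$$
\begin{aligned}
\mathbb E\|\tilde b-b\|^2&\le C\inf_m\Big(\|b_m-b\|^2+\frac{D_m}T\Big)+C\Big(\sqrt\delta+\frac{\ln n}T\Big),\\
\mathbb E\|\tilde\sigma^2-\sigma^2\|^2&\le C\inf_m\Big(\|\sigma^2_m-\sigma^2\|^2+\frac{D_m\sqrt\delta}T\Big)+C\Big(\delta+\frac{\sqrt\delta\ln n}T\Big).
\end{aligned}
$$
CGR work with an empirical norm. For any block length, their drift remainder is at least of order $\delta^{1/3}(\ln n)^{-2/3}+1/T$. So we gain a power of $\delta$, and we lose a logarithm in a term that does not affect nonparametric rates.

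For $\sigma^2\in C^s$, their bound with block length $\Delta$ contains $D_m^{-2s}+D_m\Delta/T+\delta^2/\Delta^4$. The minimum of this expression has order $T_2^{-4s/(5s+2)}$, whereas the first term of $r^{(2)}_n$ is $T_2^{-4s/(4s+2)}$. Their bound also contains $D_m^5\Delta^3$, under the constraint $\Delta\geq\sqrt\delta$. It is therefore at least of order $\delta^{3s/(2s+5)}$, which exceeds the second term of $r_n^{(2)}$ by a power of $n$.

### 4.2 Lower bounds

For $\rho_0\in(-1,1)$, let $\Theta_s(\rho_0)$ be the set of models in $\Theta_s$ with $\mu=0$ and $\rho\equiv\rho_0$.

**Theorem 4.2.** *Let $s\ge2$, $c\in(0,1)$ and $\ell\in\{1,2,3\}$. If $\ell=3$, assume $\rho_0\ne0$. Suppose that $R$ and $(R_p)$ are large enough, depending on $A,A'$ and $s$. Then*
$$\liminf_{n\to\infty}\ \frac1{r_n^{(\ell)}}\ \inf_{\hat f}\ \sup_{\Theta_s(\rho_0)}\mathbb E\|\hat f-f^{(\ell)}\|^2>0,$$
*where the infimum is over all estimators based on $(X_{l\delta})_{l\le n}$.*

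Thus (2) is the minimax rate, whether the leverage is an unknown function or a known constant. The case $\rho_0=0$ is the uncorrelated model of CGR.

For all three functions,
$$T_\ell^{-1/(2s_\ell+1)}\ge\delta^{1/4}\iff c\ge c_s:=\frac4{2s+3}.\tag{7}$$
The first term of (2) dominates when $c\ge c_s$. When $c<c_s$, the second dominates by a power of $n$. In particular, $b$ can be estimated at the direct observation rate if and only if $c\ge c_s$.

The lower bound for $f^{(3)}$ comes from its factor $\sigma$. We make no claim about the optimal rate for $\rho$ alone.

## 5 Examples

**The Heston model.** Take a square-root process satisfying Feller's condition, an affine $\mu$ and any constant $\rho\in[-1,1]$. Then [A1]–[A4] hold for every $s$. Given any $c\in(0,1)$ and $\eta>0$, a large enough $\bar s$ yields risks $O(T_\ell^{-1+\eta})$, without use of the parametric form.

**Bounded variance processes.** This family will give the lower bounds. Let $\Phi_*(x)=v_0+v_1\tanh x$, where $0<v_1<v_0$ and the range of $\Phi_*$ contains $A'$. Let $g$ and $G$ be smooth functions supported in $I_0=\Phi_*^{-1}(A)$, with $\|g\|_{C^{s-1}}\le1/2$ and $\|G\|_{C^{s+1}}\le1/2$. Take $\mu=0$, $\rho\equiv\rho_0$ and, in the stationary regime,
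$$V=\Phi_*(\Xi),\qquad\Xi=U+G(U),\qquad dU_t=(g(U_t)-U_t)dt+dW_t.\tag{8}$$
The drift $\mathsf b$ and the dispersion $\mathsf s$ of $\Xi$ are given, at the point $u+G(u)$, by
$$\mathsf b=(g(u)-u)(1+G'(u))+\tfrac12G''(u),\qquad\mathsf s=1+G'(u).\tag{9}$$
They are uniformly Lipschitz, and $1/2\le\mathsf s\le3/2$. Moreover
$$\sigma\circ\Phi_*=\Phi_*'\,\mathsf s,\qquad b\circ\Phi_*=\Phi_*'\,\mathsf b+\tfrac12\Phi_*''\,\mathsf s^2.\tag{10}$$
The stationary density of $\Xi$ is within a constant factor of $e^{-x^2}$. Hence [A1], [A2] and [A4] hold with constants independent of $g$ and $G$.

For [A3], couple two copies of $U$ by reflection. Until they meet, their distance is dominated by a solution of $dD=(1-D)dt+2dW$, whose hitting time of $0$ has an exponential tail. So all the models (8) lie in $\Theta_s(\rho_0)$ when $R$ and $(R_p)$ are large enough.

## 6 Proofs

Put $\varepsilon=\delta^{1/4}$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. Fix a compact interval $A''$ that contains $A$ in its interior and lies in the interior of $A'$.

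In Sections 6.2–6.5 we write $h=h_L$. The parameters used in (4) satisfy
$$\varepsilon^{-2}\le k\le4\varepsilon^{-2},\qquad\varepsilon^2\le\Delta\le4J\varepsilon^2,\qquad\varepsilon/\sqrt{2L}\le h\le\varepsilon .$$
Since $|\alpha_i|\le(2L)^{L-1}/(i!\,(L-1-i)!)$, we also have
$$\sum_i|\alpha_i|\le(4e)^L.\tag{11}$$

### 6.1 Proof of Proposition 2.1

By the Markov property, both coefficients are bounded by those of the pair $(V_0,V_u)$. This gives the first claim.

A stationary scalar diffusion is reversible, so its semigroup $(P_u)$ is self-adjoint in $\mathbb L^2(\pi)$. Let $F$ be bounded and centered, with spectral measure $\nu_F$. By [A3],
$$\int e^{-xu}\nu_F(dx)=\operatorname{Cov}(F(V_0),F(V_u))=O(e^{-u/R}).$$
Thus $\nu_F$ is carried by $[1/R,\infty)$. By density, $P_u$ has norm at most $e^{-u/R}$ on centered functions. $\square$

### 6.2 Two preliminary lemmas

**Lemma 6.1.** *There is a numerical constant $C_0$ such that, for all $m,p\ge0$,*
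$$|K^{(m)}_{k,h}(y)|\le C_{m,p}\,e^{C_0L}\varepsilon^{-1-m}(1+|y|/\varepsilon)^{-p}.$$

*Proof.* Let $\psi=\ln\varphi_k$. Then $\psi(0)=0$ and $|\psi'(0)|\le C/k$. For $m\ge2$, the series for the derivatives of $\ln\Gamma$ gives
$$|\psi^{(m)}|\le(m-1)!\sum_{j\ge0}(k/2+j)^{-m}\le C_mk^{-m/2}.$$
We have $1/(kh^2)\le2L$. Hence the $m$-th derivative of $u\mapsto1/\varphi_k(u/h)$ is bounded on $[-1,1]$ by $C_mL^me^{CL}$, with $C$ numerical. Substitute $u=h\xi$ in the definition of $K_{k,h}$ and integrate by parts. Powers of $L$ are absorbed in $e^{C_0L}$. $\square$

**Lemma 6.2.** *The variables $\sup_{t\le5\Delta}|V_t-V_0|$, $\hat V_i-V_0$ for $i\le4$, and $X_{3\Delta}-X_{2\Delta}$ are $O(\varepsilon)$ in every $\mathbb L^p$. The same holds conditionally on $V_0=u$, uniformly in $u\in A''$. In this conditional sense we also have*
$$Y_0^{(1)}=O(\varepsilon^{-1}),\qquad\mathbb E(Y_0^{(1)}|\mathcal F_\Delta)=O(1),$$
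$$Y_0^{(\ell)}=O(1),\qquad\mathbb E(Y_0^{(\ell)}|\mathcal F_\Delta)=f^{(\ell)}(u)+O(\varepsilon)\qquad(\ell=2,3).$$

*Proof.* Let $\underline t$ be the last multiple of $j\delta$ before $t$. By Itô's formula,
$$\hat V_i=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}V_tdt+\frac2\Delta\int_{i\Delta}^{(i+1)\Delta}(X_t-X_{\underline t})\,dX_t .$$
The $O(\varepsilon)$ bounds follow from [A1], [A2] and the Burkholder inequality.

Now let $V_0=u\in A''$. For $F=\sigma$, $\sqrt{\cdot}\,\rho$ or $\sqrt{\cdot}\,\bar\rho$, we have $|F(x)-F(u)|\le C|x-u|$ on $I$. Put $W^*=\rho(u)W+\bar\rho(u)B$. Freezing the coefficients at $u$ gives
$$\hat V_i=u+\sigma(u)\bar W_i+u(\Upsilon_i-1)+O(\varepsilon^2),$$
$$X_{3\Delta}-X_{2\Delta}=\sqrt u\,(W^*_{3\Delta}-W^*_{2\Delta})+O(\varepsilon^2).$$
Here $\bar W_i$ is the mean of $W$ on block $i$, and $\Upsilon_i$ is the realized variance of $W^*$ on that block.

The leading terms of the differences entering $Y_0^{(\ell)}$ are centered and independent of $\mathcal F_\Delta$. The $\Upsilon_i$ are independent. Being even in $(W,B)$, they are uncorrelated with the linear terms. Finally,
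$$\mathbb E(\bar W_4-\bar W_1)(\bar W_3-\bar W_2)=\Delta,\qquad\mathbb E(\bar W_3-\bar W_1)(W^*_{3\Delta}-W^*_{2\Delta})=\rho(u)\Delta .$$
The remaining claims follow. $\square$

The two lemmas and Markov's inequality give a localization property. For each $\eta\in(0,1)$, outside an event of negligible probability,
$$\sup_{t\le5\Delta}|V_t-v|\le\varepsilon^{1-\eta}\quad\text{or}\quad\phi_v(\hat V_0)\text{ is negligible}.\tag{12}$$

### 6.3 Proof of Proposition 3.1(i)

Fix $v\in A$. Let $\phi$ be $\phi_v$ multiplied by a smooth cutoff that equals $1$ on $[v/2,2v]$ and has compact support in $(0,\infty)$. By Lemma 6.1, $\phi-\phi_v$ is negligible and $|\phi^{(m)}|\le C_me^{C_0L}\varepsilon^{-1-m}$.

We compare the model with a smooth one. The sum over $j$ in (4) removes the bias of the smooth model. To leading order, the difference between the two models is an entire function of $\Delta$, which is controlled by the sum over $i$.

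**Step 1. A Brownian representation.** We use the Lamperti and Girsanov transformations, as in Dacunha-Castelle and Florens-Zmirou (1986). On a fixed small interval $[-u_0,u_0]$, define $\Phi$ and $M$ by
$$\Phi'=\sigma\circ\Phi,\qquad\Phi(0)=v,\qquad e^{2M}=(\pi\circ\Phi)\Phi'.$$
Put
$$r=\sqrt\Phi\,\sin(\vartheta\circ\Phi),\quad\bar r=\sqrt\Phi\,\cos(\vartheta\circ\Phi),\quad a=\mu\circ\Phi-rM'-\tfrac12r',\quad q=\tfrac12(M''+M'^2).$$
Extend $\Phi$, $M$, $\vartheta\circ\Phi$ and $\mu\circ\Phi$ to $\mathbb R$ with bounded Hölder norms and with $\Phi$ bounded away from $0$. Each $F\in\{\Phi,r,\bar r,M,a,q\}$ then lies in $C^{s_F}$, where
$$s_\Phi=s_r=s_{\bar r}=s+1,\qquad s_M=s,\qquad s_a=s-1,\qquad s_q=s-2 .$$

While $U=\Phi^{-1}(V)$ stays in $[-u_0,u_0]$, we have
$$dU=M'(U)dt+dW,\qquad dX=r(U)\circ dU+\bar r(U)dB+a(U)dt,$$
where $\circ\,dU$ denotes the Stratonovich differential.

Let $\lambda=\sqrt\Delta$ and measure time in units of $\Delta$. Let $(w,w')$ be a planar Brownian motion. Put $\omega_t=w_t-\int_0^1w_udu$, $U_t=x+\lambda\omega_t$ and $I_l=[(l-1)/k,l/k]$. The normalized returns and the path weight are
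$$z_l=\sqrt k\Big[\int_{\omega_{(l-1)/k}}^{\omega_{l/k}}r(x+\lambda u)du+\int_{I_l}\bar r(U_t)dw'_t+\lambda\int_{I_l}a(U_t)dt\Big],\tag{13}$$
$$\Lambda=\exp\Big(M(U_0)+M(U_5)-\lambda^2\int_0^5q(U_t)dt\Big).$$
The integral in $w'$ is a Wiener integral given $w$. Set
$$Q_i=\frac1k\sum_{ik<l\le(i+1)k}z_l^2\quad(0\le i\le4),\qquad Q_5=\frac\lambda{\sqrt k}\sum_{2k<l\le3k}z_l .$$
For $\ell=0,1,2,3$, let $H(Q)$ be, respectively,
$$1,\qquad Q_2-Q_1,\qquad(Q_4-Q_1)(Q_3-Q_2),\qquad(Q_3-Q_1)Q_5 .$$
This polynomial is homogeneous of degree $\nu=\min(\ell,2)$. It is affine in each variable and invariant under a common shift of $Q_1,\dots,Q_4$. For a small $\eta>0$, define
$$\mathcal G(\lambda)=\int_{|x|\le\varepsilon^{1-\eta}}\mathbb E[\phi(Q_0)H(Q)\Lambda]\,dx .$$

Up to a negligible term, $\mathbb Eg^{(\ell)}_{k,j,h}(v)$ equals $\mathcal G(\lambda)$ if $\ell=0$ and $\mathcal G(\lambda)/\lambda^2$ otherwise. Indeed, by (12) with $\eta/2$, we may restrict to paths that stay in $[-u_0,u_0]$ and whose mean $x$ on the first block satisfies $|x|\le\varepsilon^{1-\eta}$. On these paths, Girsanov's and Itô's formulas show that $\Lambda$ is the density of the stationary law with respect to Brownian motion started from Lebesgue measure. We change variable from the starting point to $x$. Since $\Lambda$ is bounded, the restriction to $[-u_0,u_0]$ can then be removed at negligible cost.

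**Step 2. Notation and an averaging bound.** Replace $\Phi$, $M$, $\vartheta\circ\Phi$ and $\mu\circ\Phi$ by functions that coincide near $0$ with their Taylor polynomials at $0$, of degree the integer part of their regularity. Choose them bounded, with uniformly bounded derivatives of each order, and keep $\Phi$ bounded away from $0$. Objects computed from these functions carry the mark $\flat$. The differences $F^\sharp=F-F^\flat$ satisfy
$$|F^\sharp(u)|\le C|u|^{s_F},\qquad\text{and}\qquad|(F^\sharp)'(u)|\le C|u|^{s_F-1}\ \text{ if }F\ne q.\tag{14}$$

We write $O^*(\alpha)$ for a variable whose $\mathbb L^p$ norm is at most $C_p\varepsilon^{-C\eta}\alpha$ for every $p$, uniformly in $|x|\le\varepsilon^{1-\eta}$ and $|\lambda|\le2\sqrt J\varepsilon$. The constant in the exponent depends only on $\bar s$, because it comes from bounded powers of $|x|/\varepsilon$.

Let $\xi_l$ and $\zeta_l$ be the standardized increments of $w$ and $w'$ on $I_l$. Let $P$ be a fixed polynomial. Let $\theta$ be a process, possibly anticipating, with $\theta_t=O^*(1)$ and $\theta_t-\theta_{t'}=O^*(|t-t'|^{1/2})$. Then
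$$\frac1k\sum_{ik<l\le(i+1)k}\theta_{l/k}P(\xi_l,\zeta_l)=\mathbb EP(\xi_1,\zeta_1)\int_i^{i+1}\theta_tdt+O^*(\varepsilon^{1/2}).\tag{15}$$
To see this, split each block into groups of order $\sqrt k$ consecutive steps. Freezing $\theta$ on a group costs $O^*(k^{-1/4})$. Replacing the group mean of $P$ by its expectation costs the same.

**Step 3. The smooth model.** Keep $k$ fixed and let $\lambda$ vary. All $\lambda$-derivatives of $z_l^\flat$, $Q^\flat_i$ and $\Lambda^\flat$ are $O^*(1)$. For $Q_5^\flat$, this is seen by first summing the integrals in (13). Moreover
$$z_l^\flat=r(0)\xi_l+\bar r(0)\zeta_l+O^*(\varepsilon),\qquad\partial_\lambda z_l^\flat=\omega_{l/k}\big(r'(0)\xi_l+\bar r'(0)\zeta_l\big)+O^*(\varepsilon).$$
Since $2(rr'+\bar r\bar r')(0)=\sigma(v)$, formula (15) gives, for $i\le4$,
$$\partial_\lambda Q_i^\flat=y_i+O^*(\varepsilon^{1/2}),\qquad y_i:=\sigma(v)\int_i^{i+1}\omega_tdt.\tag{16}$$

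By the definition of $\omega$, we have $y_0=0$. Hence $\varepsilon^{-1}\partial^m_\lambda Q_0^\flat=O^*(\varepsilon^{-m/2})$ for all $m\ge1$. The chain rule and integration in $x$ yield
$$\partial_\lambda^m\mathcal G^\flat=O^*(e^{C_0L}\varepsilon^{-m/2}),\qquad m\le2J+2.\tag{17}$$
Changing the signs of $\lambda$, $w$ and $w'$ leaves $Q^\flat$ and $\Lambda^\flat$ unchanged. So $\mathcal G^\flat$ is even.

We next find its behaviour as $\lambda\to0$, omitting $\flat$ in this paragraph. The smooth model is a diffusion $(U,X)$ with bounded smooth coefficients, and $U$ has generator $\mathcal LF=F''/2+M'F'$. Let $d=\Delta/k$ be the step in the original time scale. For smooth $F$, Dynkin's formula gives, uniformly in the starting point,
$$\mathbb E[z_1^2F(U_d)]=\Phi F+d\,\mathcal BF+O(d^2),\qquad\mathbb E[\sqrt d\,z_1F(U_d)]=d\big((\mu\circ\Phi)F+rF'\big)+O(d^2),$$
for some smooth function $\mathcal BF$. The Markov property then gives, up to $o(d)$,
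$$
\begin{aligned}
\mathbb Ez_l^2&=\Phi+d\,(l\mathcal L\Phi+c_1),\\
\mathbb Ez_l^2z_{l'}^2&=\Phi^2+d\,\big(l\mathcal L(\Phi^2)+(l'-l)\Phi\mathcal L\Phi+c_2\big)&&(l<l'),\\
\mathbb E\sqrt d\,z_lz_{l'}^2&=d\,(r\Phi'\mathbf 1_{l<l'}+c_3)&&(l\ne l').
\end{aligned}
$$
The functions $c_1,c_2,c_3$ do not depend on $l$ or $l'$, so they cancel in the responses. Therefore $\mathbb E(Y_0^{(\ell)}|\mathcal F_\Delta)=F_\ell(U_\Delta)+o(1)$ uniformly, where
$$F_0=1,\qquad F_1=\mathcal L\Phi,\qquad F_2=\mathcal L(\Phi^2)-2\Phi\mathcal L\Phi=\Phi'^2,\qquad F_3=r\Phi'.$$
The two models have the same Taylor coefficients at $0$, so $F_\ell(0)=f^{(\ell)}(v)$.

At $\lambda=0$, the variable $Q_0^\flat$ has the law of $\Phi^\flat(x)\Upsilon$. By (3), the limit of $\mathcal G^\flat(\lambda)/\lambda^2$, or of $\mathcal G^\flat(\lambda)$ if $\ell=0$, is therefore
$$\int_{|x|\le\varepsilon^{1-\eta}}e^{2M^\flat(x)}F_\ell(x)\,v^{-1}K_h\big(\ln\Phi^\flat(x)-\ln v\big)dx,$$
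up to a negligible term. All moments of $K$ of positive order vanish, and the other functions are smooth. So this integral equals $f^{(\ell)}(v)\pi(v)$ up to a negligible term.

By (17) and Taylor's formula, $\mathcal G^\flat/\lambda^2$ (or $\mathcal G^\flat$) is a polynomial of degree at most $J-1$ in $\Delta=kj\delta$, plus $O^*(e^{C_0L}\varepsilon^{J-1})$. The weights $(-1)^{j-1}\binom Jj$ extract the constant term of this polynomial. For each $k$, the smooth model thus contributes
$$f^{(\ell)}(v)\pi(v)+O^*(e^{C_0L}\varepsilon^{s+1})\tag{18}$$
to the inner sum in (4).

**Step 4. The difference between the two models.** Formula (13) is linear in $(r,\bar r,a)$, and $U$ varies by $O^*(\varepsilon^2)$ on $I_l$. So (14) gives
$$z_l-z_l^\flat=r^\sharp(U_{l/k})\xi_l+\bar r^\sharp(U_{l/k})\zeta_l+\lambda k^{-1/2}a^\sharp(U_{l/k})+O^*(\varepsilon^{s+2}).$$
After division by $\varepsilon^{s+1}$, the three coefficients satisfy the conditions on $\theta$ in (15). Also
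$$\Phi^\sharp(u)=2r(0)r^\sharp(u)+2\bar r(0)\bar r^\sharp(u)+O(|u|^{s+2}).$$
Using (15) for $i\le4$ and summing (13) for $i=5$, we get $Q_i-Q_i^\flat=E_i+O^*(\varepsilon^{s+3/2})$, where
$$E_i=\int_i^{i+1}\Phi^\sharp(U_t)dt\quad(i\le4),\qquad E_5=\lambda^2\int_2^3a^\sharp(U_t)dt .$$
Let $\Lambda_0=e^{2M(0)}$. Then $\Lambda^\flat=\Lambda_0+O^*(\varepsilon)$ and $\Lambda-\Lambda^\flat=\Lambda_0E_\Lambda+O^*(\varepsilon^{s+1})$, where
$$E_\Lambda=M^\sharp(U_0)+M^\sharp(U_5)-\lambda^2\int_0^5q^\sharp(U_t)dt .$$
Note that $E_i=O^*(\varepsilon^{s+1})$ and $E_\Lambda=O^*(\varepsilon^s)$.

Put $w^*=\rho(v)w+\bar\rho(v)w'$ and $y_5=\sqrt v\,(w^*_3-w^*_2)$. Let $\Upsilon_i$ be the realized variance of $w^*$ on block $i$. Evaluating $Q_i^\flat$ at $\lambda=0$ and integrating (16) gives
$$Q_i^\flat=v+\sigma(v)x+\lambda y_i+v(\Upsilon_i-1)+O^*(\varepsilon^{3/2})\qquad(i\le4).$$
Also $Q_5^\flat=\lambda y_5+O^*(\varepsilon^2)$. With $\beta=\sigma(v)/v$, we have in particular $Q_0^\flat=ve^{\beta x}\Upsilon_0+O^*(\varepsilon^{3/2})$.

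Let $\bar Q_i=\lambda y_i+v(\Upsilon_i-1)$ for $1\le i\le4$, and $\bar Q_5=\lambda y_5$. A first order expansion shows that the integrand of $\mathcal G-\mathcal G^\flat$ equals
$$\frac{\Lambda_0}{v^2}K'_{k,h}(\beta x+\ln\Upsilon_0)H(\bar Q)E_0+\frac{\Lambda_0}vK_{k,h}(\beta x+\ln\Upsilon_0)\Big[H(\bar Q)E_\Lambda+\sum_{i=1}^5\partial_iH(\bar Q)E_i\Big],\tag{19}$$
up to $O^*(e^{C_0L}\varepsilon^{s+\nu-1/2})$. Indeed, each term in (19) is $O^*(e^{C_0L}\varepsilon^{s+\nu-1})$. Each substitution above gains a factor $\varepsilon^{1/2}$, and second order terms gain $\varepsilon^s$. By Lemma 6.1, the integral of (19) in $x$ may be extended to $\mathbb R$ at negligible cost.

We now make the $\Upsilon_i$ independent of the Brownian path. Let $\mathcal H$ be generated by the values of $(w,w')$ at the ends of the groups used in (15). Let $(\tilde w,\tilde w')$ be a conditionally independent copy of $(w,w')$ given $\mathcal H$. Then $\tilde w_t-w_t=O^*(\varepsilon^{1/2})$.

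By Cochran's theorem, $k\Upsilon_i$ is the sum of an $\mathcal H$-measurable chi-square variable with $O(\sqrt k)$ degrees of freedom and a chi-square variable independent of $\mathcal H$. Replace the first by a fresh independent copy. The resulting variables $\tilde\Upsilon_i$ are independent, have law $\chi_k^2/k$, and are independent of $(\tilde w,\tilde w')$. They satisfy $\tilde\Upsilon_i-\Upsilon_i=O^*(\varepsilon^{3/2})$.

Substituting these copies changes the integral of (19) by $O^*(e^{C_0L}\varepsilon^{s+\nu+1/2})$. This needs no smoothness of $q^\sharp$. After the shift $x\mapsto x-\lambda\omega_t$, each $x$-integral has the form $\int K^{(m)}_{k,h}(\beta x+u)F^\sharp(x)dx$ with $u=\ln\Upsilon_0-\beta\lambda\omega_t$. Its derivative in $u$ is at most $Ce^{C_0L}\varepsilon^{-m-1}(\varepsilon+|u|)^{s_F}$, and $u$ changes by $O^*(\varepsilon^{3/2})$.

By (3), expectation over $\tilde\Upsilon_0$ turns $K_{k,h}$ into $K_h$. Expectation over the other $\tilde\Upsilon_i$ replaces them by $1$, because $H$ is affine in each variable. With
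$$\Psi_F(u)=\int K_h(\beta(x-u))F^\sharp(x)dx,$$
we obtain
$$\mathcal G(\lambda)-\mathcal G^\flat(\lambda)=\mathcal E(\lambda)+O^*(e^{C_0L}\varepsilon^{s+\nu+1/2}),\tag{20}$$
where
$$
\begin{aligned}
\mathcal E(\lambda)=\frac{\Lambda_0}v\,\mathbb E\Big[&H(\lambda y)\Big\{\Psi_M(\lambda\omega_0)+\Psi_M(\lambda\omega_5)-\lambda^2\!\int_0^5\!\Psi_q(\lambda\omega_t)dt-\frac1{\sigma(v)}\int_0^1\!\Psi_\Phi'(\lambda\omega_t)dt\Big\}\\
&+\sum_{i=1}^4\partial_iH(\lambda y)\int_i^{i+1}\Psi_\Phi(\lambda\omega_t)dt+\lambda^2\partial_5H(\lambda y)\int_2^3\Psi_a(\lambda\omega_t)dt\Big].
\end{aligned}
$$
This expression depends on $(k,j)$ only through $\lambda$.

**Step 5. Extrapolation in $k$.** The kernel $K$ is entire, with $|K(x+\mathrm ix')|\le C_p(1+|x|)^{-p}e^{|x'|}$. So $\Psi_F$ is entire, and (14) gives
$$|\Psi_F(u)|+h|\Psi_F'(u)|\le Ch^{s_F}e^{2\beta|u|/h},\qquad u\in\mathbb C.$$
Since $y$ and $\sup|\omega|$ have Gaussian tails, $\mathcal E$ is entire and $|\mathcal E(\lambda)|\le Ch^{s+\nu}\exp(C_1|\lambda|^2/h^2)$. The constant $C_1$ depends only on $R$ and $A$.

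By symmetry of Brownian motion, $\mathcal E$ is even. For $\ell\ge1$ it vanishes at $0$, since $\sum_{i\le4}\partial_iH=0$. Hence $\mathcal E(\lambda)/\lambda^2$, or $\mathcal E(\lambda)$ if $\ell=0$, equals $\mathcal E_*(\Delta)$ for an entire function $\mathcal E_*$. By the maximum principle,
$$|\mathcal E_*(z)|\le Ch^{s_\ell}\exp(C_1|z|/h^2).$$

The nodes $jk_i\delta$ lie in $[0,z_0]$, where $z_0=4J\sqrt\delta$. Use the Lagrange remainder formula, and Cauchy's estimate on circles of radius $3z_0$:
$$\Big|\sum_i\alpha_i\mathcal E_*(jk_i\delta)\Big|\le|\mathcal E_*(0)|+\frac{z_0^L}{L!}\sup_{[0,z_0]}|\mathcal E_*^{(L)}|\le Ch^{s_\ell}\big(1+3^{-L}e^{16C_1J(1+\kappa L)}\big).$$
This is at most $Ch^{s_\ell}$ if $16C_1J\kappa\le1$.

Choose $\eta$ so that the losses $\varepsilon^{-C\eta}$ are at most $\varepsilon^{-1/4}$. Combining the last bound with (11), (18) and (20) gives
$$|\mathbb E\check g_L^{(\ell)}(v)-f^{(\ell)}(v)\pi(v)|\le Ch^{s_\ell}+C(4e)^Le^{C_0L}\varepsilon^{s_\ell+1/4}.$$
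For small $\kappa_0$ we have $(4e)^Le^{C_0L}\le\varepsilon^{-1/8}$, and (i) follows. $\square$

### 6.4 Proof of Proposition 3.1(ii) and (iii)

**Part (ii).** By (11), it suffices to treat one pair $(k,j)$. Omit $\ell$ and put
$$Z_i=\int_At(v)\phi_v(\hat V_i)(Y_i-f(v))dv,\qquad\bar Z_i=\mathbb E(Z_i|\mathcal F_{(i+1)\Delta}).$$
The variables $Z_i-\bar Z_i$ are orthogonal at lags of $4$ or more. Applying Proposition 2.1 to the $\bar Z_i$ gives
$$\operatorname{Var}\Big(\frac1N\sum_iZ_i\Big)\le\frac CT\big(\varepsilon^2\mathbb EZ_0^2+\mathbb E\bar Z_0^2\big).$$
We have $\int_A|\phi_v(u)|dv\le Ce^{C_0L}$. By the Cauchy–Schwarz inequality, the bracket is at most $Ce^{C_0L}\int_At^2(v)\,\mathbb E[|\phi_v(\hat V_0)|\,\Pi_v]\,dv$, where
$$\Pi_v=\varepsilon^2(Y_0-f(v))^2+\big(\mathbb E(Y_0|\mathcal F_\Delta)-f(v)\big)^2.$$

By (12), the event $V_0\notin A''$ contributes a negligible amount. If $V_0=u\in A''$, Lemma 6.1 gives
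$$|\phi_v(\hat V_0)|\le\frac{Ce^{C_0L}}{\varepsilon}\Big(\frac{1+|\hat V_0-u|/\varepsilon}{1+|u-v|/\varepsilon}\Big)^4.$$
By Lemma 6.2, the conditional $\mathbb L^2$ norm of $\Pi_v$ is at most $C$ for $\ell=1$, and at most $C(\varepsilon+|u-v|)^2$ for $\ell=2,3$. Integrating against $\pi(u)du$ bounds $\mathbb E[|\phi_v(\hat V_0)|\Pi_v]$ by $Ce^{C_0L}$ and $Ce^{C_0L}\varepsilon^2$ respectively. This proves (ii).

**Part (iii).** By (12), outside an event of negligible probability, we have for all $i<N$
$$\Delta|\phi_v(\hat V_i)|\le\frac{Ce^{C_0L}}\varepsilon\int_{i\Delta}^{(i+1)\Delta}\mathbf 1\{|V_t-v|\le\varepsilon^{1-\eta}\}dt+\frac\Delta n .$$
By Tanaka's formula, the local times of $V$ over bounded time intervals have bounded moments, uniformly in the level. By the occupation formula, a sum of at most $\lceil1/\Delta\rceil$ consecutive terms $\Delta\phi_v(\hat V_i)$ therefore has $\mathbb L^p$ norm at most $C_pe^{C_0L}\varepsilon^{-\eta}$.

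Split the total sum into $O(T)$ such groups. They are exponentially mixing by Proposition 2.1. For centered exponentially mixing variables and $p\ge2$, one has $\|\sum_{i\le m}\xi_i\|_p\le C_p\sqrt m\max_i\|\xi_i\|_{p+1}$ (Doukhan 1994, Section 1.4). For small $\eta$ and $\kappa_0$, we obtain
$$\|\check\pi_L(v)-\mathbb E\check\pi_L(v)\|_p\le C_p(4e)^Le^{C_0L}\varepsilon^{-\eta}T^{-1/2}\le C_pT^{-1/4}.$$
By Lemma 6.1, the Lipschitz constant of $\check\pi_L$ is bounded by a power of $n$. Markov's inequality with large $p$, a union bound over a grid of polynomial size, and part (i) give (iii). $\square$

### 6.5 Proof of Proposition 3.2 and Theorem 4.1

Omit $\ell$ and put $e_L=\check g_L-f\check\pi_L$. For all $t,t'$,
$$\gamma_L(t)-\gamma_L(t')=\int_A(t-f)^2\check\pi_L-\int_A(t'-f)^2\check\pi_L-2\langle t-t',e_L\rangle .$$
On the event of Proposition 3.1(iii), the inequality $\gamma_L(t)\le\gamma_L(t')$ therefore implies
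$$\|t-f\|^2\le C\|t'-f\|^2+C\|\mathbb Ee_L\|^2+C\Big\langle\frac{t-t'}{\|t-t'\|},\,e_L-\mathbb Ee_L\Big\rangle^2,\tag{21}$$
with the convention $0/0=0$.

Take $t=\hat f_{m,L}$ and $t'=f_m$. Bound the last term by the sum of squares over an orthonormal basis of $S_m$. By Proposition 3.1(i) and (ii), the risk of $\hat f_{m,L}$ on this event is at most $C\mathcal R(m,L)$. Truncation does not increase the loss, and bounds it by $Cn^2$ on the complement. This proves Proposition 3.2.

For (5), Proposition 2.1 allows us to treat the first and last thirds of the sample as independent, at negligible cost. Restrict to the event where Proposition 3.1(iii) holds for both subsamples and all $L\le\bar L$. Its complement contributes $O(n^{-2}\ln n)$.

Fix $(m,L)$ and apply (21) to $\bar\gamma$, with $t=\hat f_{\hat m,\hat L}$ and $t'=\hat f_{m,L}$. The second term is at most $C(\sqrt\delta/L)^{s_\ell}$. Bound the last term by its sum over the at most $2\bar L\ln n$ candidates $t$. Given the first subsample, each summand has expectation at most $Ce^{C_*\bar L}/T_\ell$. This proves (5).

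For (6), take $\kappa_0$ with $C_*\kappa_0<(1-c)/(2\bar s+1)$. The last term of (5) is then $O(T_\ell^{-2s_\ell/(2s_\ell+1)})$. For the dyadic collection, $\|f_m-f\|^2\le CD_m^{-2s_\ell}$. Choosing $D_m\asymp T_\ell^{1/(2s_\ell+1)}$ gives
$$\mathcal R(m,L)\le Ce^{C_*L}T_\ell^{-2s_\ell/(2s_\ell+1)}+(\sqrt\delta/L)^{s_\ell}.$$
If $c\ge c_s$, take $L=1$ and use (7). If $c<c_s$, then $T_\ell^{-2s_\ell/(2s_\ell+1)}\le n^{-\eta}\delta^{s_\ell/2}$ for some $\eta>0$. In this case take $L=\min(\bar L,\lfloor\eta\ln n/(2C_*)\rfloor)$. $\square$

### 6.6 Proof of Theorem 4.2

We use the models (8) and two lemmas, proved below. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 6.3.** *Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data in two models (8), with coefficients $(\mathsf b_0,\mathsf s_0)$ and $(\mathsf b_1,\mathsf s_1)$. Put $e_b=\mathbb E_0(\mathsf b_1-\mathsf b_0)^2(\Xi_0)$ and $e_s=\mathbb E_0(\mathsf s_1-\mathsf s_0)^2(\Xi_0)$. Then*
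$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\big(1+Te_b+T\delta^{-1/2}e_s\big).$$

**Lemma 6.4.** *Let $\psi\ne0$ be a sufficiently small smooth function supported in $I_0$. Put*
$$h=\kappa_1\varepsilon/\sqrt{\ln n},\qquad G_h(u)=h^{s+1}\psi(u)\cos(u/h).$$
*Let $\mathbb P_\pm$ be the laws of the data in (8) with $g=0$ and $G=\pm G_h$. If $\kappa_1>0$ is small enough, then $\|\mathbb P_+-\mathbb P_-\|_{TV}\to0$.*

**The case $c\ge c_s$.** Let $h=T_\ell^{-1/(2s_\ell+1)}$, so that $h\ge\varepsilon$ by (7). Place in $I_0$ a number of order $1/h$ of disjoint cells $(u_i,u_i+h)$. Let $\psi\neq0$ be small, smooth and supported in $(0,1)$. For $\theta_i\in\{0,1\}$, put $\psi_\theta=\sum_i\theta_i\psi((\cdot-u_i)/h)$. Take
$$(g,G)=(h^{s-1}\psi_\theta,\,0)\ \text{ if }\ell=1,\qquad(g,G)=(0,\,h^{s+1}\psi_\theta)\ \text{ if }\ell=2,3 .$$
The map $u\mapsto u+G(u)$ preserves each cell. By (9) and (10), the restriction of $f^{(\ell)}$ to the image of cell $i$ depends only on $\theta_i$. Its two versions are at squared distance of order $h^{2s_\ell+1}$.

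Consider two vectors $\theta$ that differ in one coordinate. Then $e_b\le Ch^{2s-1}$. Also $e_s=0$ if $\ell=1$, and $e_s\le Ch^{2s+1}$ otherwise. Since $h^{-2}\le\delta^{-1/2}$, Lemma 6.3 bounds the divergence by a constant in all cases. The sum of the errors of any test between the two laws is then bounded away from $0$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a risk of order at least $h^{2s_\ell}\asymp r_n^{(\ell)}$.

**The case $c<c_s$.** For the two models of Lemma 6.4, (9) gives, uniformly,
$$\mathsf s_+-\mathsf s_-=-2h^s\psi\sin(\cdot/h)+O(h^{s+1}),\qquad\mathsf b_+-\mathsf b_-=-h^{s-1}\psi\cos(\cdot/h)+O(h^s).$$
By (10), $\|f_+^{(\ell)}-f_-^{(\ell)}\|^2\asymp h^{2s_\ell}\asymp r_n^{(\ell)}$. Le Cam's two point bound completes the proof. $\square$

### 6.7 Proof of Lemma 6.3

The laws of the two hidden paths may be singular. We steer one path towards the other and account for the steering by Girsanov's theorem. This type of coupling comes from ergodic theory; see Hairer, Mattingly and Scheutzow (2011). Liu (2026) uses a related mean reverting perturbation in lower bounds for integrated quantities.

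Work under model $0$. Define $\Xi'$ by $\Xi'_0=\Xi_0$ and
$$d\Xi'=\mathsf b_1(\Xi')dt+\mathsf s_1(\Xi')dW',\qquad dW'=dW-\frac{D}{\sqrt\delta\,\mathsf s_1(\Xi')}dt,\qquad D=\Xi'-\Xi .$$
For small $\delta$, Itô's formula and the Lipschitz bounds give
$$\frac d{dt}\mathbb ED_t^2\le-\delta^{-1/2}\mathbb ED_t^2+2\sqrt\delta\,e_b+2e_s .$$
Hence $\mathbb ED_t^2\le2(\delta e_b+\sqrt\delta\,e_s)$.

The law of a Brownian motion with adapted drift $u$ has divergence at most $\frac12\mathbb E\int u_t^2dt$ from Wiener measure (see Lehec 2013, Proposition 1). The two stationary densities have a bounded ratio. So the divergence of the law of $(\Xi_0,W')$ from the law of $(\Xi_0,W)$ in model $1$ is at most $C+C\delta^{-1}\int_0^T\mathbb ED_t^2dt$.

Given $(\Xi_0,W)$, the returns are independent Gaussian variables. Their means and variances are
$$\rho_0\int\sqrt{\Phi_*(\Xi)}\,dW\qquad\text{and}\qquad(1-\rho_0^2)\int\Phi_*(\Xi)dt,$$
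with integrals over one step. The conditional law in model $1$, evaluated at $(\Xi_0,W')$, is given by the same formulas with $(\Xi',W')$.

The variances have order $\delta$ and differ by at most $C\int|D|dt$. The expected squared difference of the means is at most
$$C\int\mathbb ED^2dt+C\delta^{-1}\mathbb E\Big(\int|D|dt\Big)^2\le C\int\mathbb ED^2dt .$$
Summing over the steps, the expected conditional divergence is at most $C\delta^{-1}\int_0^T\mathbb ED_t^2dt$. The chain rule, convexity and the data processing inequality give the lemma. $\square$

### 6.8 Proof of Lemma 6.4

Oscillating alternatives are classical in deconvolution (Fan 1991). Here the likelihood is nonlinear in the perturbation, and $T$ may be any power of $1/\delta$. We first reduce to short time intervals. There, terms of even order cancel between the two signs, and terms of odd order are small because they oscillate.

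Extend the Ornstein–Uhlenbeck process $U$ and the returns to all real times. Let $I_l=[(l-1)\delta,l\delta]$ and $F_\tau(u)=\Phi_*(u+\tau G_h(u))^{1/2}$. Given $U$, the returns divided by $\sqrt\delta$ in the model with $G=\tau G_h$ are independent Gaussian variables, with variances and means
$$\Sigma_l=\frac{1-\rho_0^2}\delta\int_{I_l}F_\tau^2(U_t)dt,$$
$$m_l=\frac{\rho_0}{\sqrt\delta}\Big[\int_{U_{(l-1)\delta}}^{U_{l\delta}}F_\tau(u)du+\int_{I_l}\Big(U_tF_\tau(U_t)-\tfrac12F_\tau'(U_t)\Big)dt\Big].$$
The function $\sqrt{\Phi_*}$ is bounded and analytic in a strip around $\mathbb R$. In this strip, $\operatorname{Re}\Phi_*$ is bounded away from $0$.

**Step 1. Complex Gaussian densities.** A Gaussian density with complex mean $m$ and complex variance $\Sigma$, $\operatorname{Re}\Sigma>0$, has $\mathbb L^1$ norm
$$\Big(\frac{|\Sigma|}{\operatorname{Re}\Sigma}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}m)^2}{2\operatorname{Re}\Sigma}\Big).$$
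Put $\zeta_l=1+\delta^{-1/2}\big(|U_{l\delta}-U_{(l-1)\delta}|+\int_{I_l}|U_t|dt\big)$. Consider a product of such densities with $\operatorname{Re}\Sigma_l\ge1/C$. Suppose that the parameters are real outside a set $\mathcal S$ of steps, and that $|\operatorname{Im}\Sigma_l|\le Ca$ and $|\operatorname{Im}m_l|\le Ca\zeta_l$ on $\mathcal S$. Then the product has $\mathbb L^1$ norm at most $\exp(Ca^2\sum_{\mathcal S}\zeta_l^2)$. By Cauchy's formula, the same holds, up to constants, for derivatives of bounded total order in the parameters.

We have
$$\sum_{\mathcal S}\zeta_l^2\le C|\mathcal S|+\frac C\delta\sum_{\mathcal S}(W_{l\delta}-W_{(l-1)\delta})^2+C\sum_{\mathcal S}\int_{I_l}U_t^2dt .$$
Use the chi-square Laplace transform for the second term and Jensen's inequality for the third. If $a\to0$ and $a^2\delta|\mathcal S|\to0$, we get
$$\Big\|\exp\Big(Ca^2\sum_{\mathcal S}\zeta_l^2\Big)\Big\|_{\mathbb L^2(\mathbb P)}\le2\exp(C'a^2|\mathcal S|).\tag{22}$$

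**Step 2. Reduction to short intervals.** Let $t_i=i\delta\lceil1/\delta\rceil$. Call $i$ a *cut* if $U_{t_i}$ is at distance more than $1$ from $\Phi_*^{-1}(A)$. By the Markov property, $m$ consecutive indices contain no cut with probability at most $Ce^{-m/C}$. Let $m_0=\lceil\ln^2n\rceil$, and let $\Omega_{ij}$ be the event that $i<j$ are consecutive cuts.

Let $\mathbb P^{(i)}$ be the law of the data when $\tau=1$ is used on the intervals between consecutive cuts that start before index $i$, and $\tau=-1$ on the others. Then $\mathbb P^{(\lceil T\rceil)}=\mathbb P_+$, and $\mathbb P^{(-m_0)}$ is at negligible distance from $\mathbb P_-$.

The constructions of $\mathbb P^{(i)}$ and $\mathbb P^{(i+1)}$ differ only on the events $\Omega_{ij}$, and there only on $[t_i,t_j]$. Given $(U_{t_i},U_{t_j})$, the paths inside and outside this interval are independent. Let $\mathcal L_\tau(U,z)$ be the conditional density of all the normalized returns $z$ in $[t_i,t_j]$. For a function $\mathcal Q(U,z)$, put
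$$[\![\mathcal Q]\!]=\mathbb E\int\big|\mathbb E(\mathbf 1_{\Omega_{ij}}\mathcal Q(U,z)\mid U_{t_i},U_{t_j})\big|\,dz .$$
It follows that $\|\mathbb P^{(i+1)}-\mathbb P^{(i)}\|_{TV}\le\sum_{j>i}[\![\mathcal L_1-\mathcal L_{-1}]\!]$.

The terms with $j-i>m_0$ have a negligible sum, and only $o(n)$ pairs $(i,j)$ remain. It suffices to show that $[\![\mathcal L_1-\mathcal L_{-1}]\!]=O(n^{-2})$ uniformly over these pairs.

**Step 3. Expansion in $\tau$.** For complex $|\tau|\le\varepsilon^{-1/2}$, Step 1 applies with $a=\varepsilon^{-1/2}h^{s+1}\le\varepsilon^{5/2}$ and $|\mathcal S|\le2m_0/\delta$. Here we use $\sqrt\delta\le h$ for the term containing $F'_\tau$. Thus $\mathbb E\int|\mathcal L_\tau|dz\le C$.

By Cauchy's inequality, the Taylor coefficient $\mathcal L^{[m]}$ of order $m$ at $\tau=0$ satisfies $[\![\mathcal L^{[m]}]\!]\le C\varepsilon^{m/2}$. The orders above $\bar m=\lceil16/c\rceil$ therefore contribute $O(n^{-2})$. Even orders cancel.

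Let $m\le\bar m$ be odd. By the chain and product rules, $\mathcal L^{[m]}$ is a sum of at most $n^{\bar m}$ terms. Each is an average, under a deterministic probability measure, of expressions
$$\mathcal Q=\mathcal A(U,z)\prod_{p=1}^mG_p(\mathsf u_p).$$
Here $G_p$ is $G_h$ or $G_h'$, and $\mathsf u_p$ is a fixed convex combination of values of $U$ within one step. The factor $\mathcal A$ is a derivative of order at most $m$ of the Gaussian density in its parameters, taken at $\tau=0$, times at most $m$ factors of the form
$$F(\mathsf u_p),\qquad\delta^{-1/2}(U_{l\delta}-U_{(l-1)\delta})F(\mathsf u_p)\qquad\text{or}\qquad\sqrt\delta\,\mathsf u_pF(\mathsf u_p),$$
with $F$ bounded and analytic in a fixed strip. In particular, $\mathcal A$ does not involve $h$, and $\int|\mathcal A|dz$ is bounded in $\mathbb L^2(\mathbb P)$. It remains to prove that $[\![\mathcal Q]\!]=O(n^{-\bar m-2})$.

**Step 4. The odd terms.** Link two indices $p$ when their steps are at distance at most $\sqrt\delta$. Since $m$ is odd, some connected component $\mathcal C$ has odd cardinality. Let $\chi$ equal $1$ on the convex hull of its steps and decrease linearly to $0$ over a time $\sqrt\delta$ on each side. The support of $\chi$ has length $O(\sqrt\delta)$. The shift $U\mapsto U+y\chi$ adds $y$ to $\mathsf u_p$ for $p\in\mathcal C$ and leaves the other $\mathsf u_p$ unchanged.

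The support of $\chi$ contains at most one grid time $t_{i'}$. Suppose that it contains one. If $\mathcal Q\ne0$ and $i'$ is a cut, then $U$ oscillates by more than $1$ in a time $O(\sqrt\delta)$, which has negligible probability. So if $i'\in\{i,j\}$, then $[\![\mathcal Q]\!]$ is negligible. Otherwise the condition at $i'$ can be deleted from $\Omega_{ij}$ at negligible cost. We may thus assume that the indicator and $(U_{t_i},U_{t_j})$ are invariant under the shift.

Put $\varsigma^{-2}=\int(\chi'+\chi)^2\asymp\varepsilon^{-2}$ and $\mathsf y=\varsigma^2\int(\chi'+\chi)dW$. Then $\mathsf y$ has law $\mathcal N(0,\varsigma^2)$ and $\operatorname{Cov}(U_t,\mathsf y)=\varsigma^2\chi(t)$. So $U^\perp=U-\mathsf y\chi$ is independent of $\mathsf y$. Condition on $U^\perp$, which fixes the indicator, the endpoints and the factors $G_p(\mathsf u_p)$ with $p\notin\mathcal C$.

As a function of $\mathsf y=y$, the product $\prod_{p\in\mathcal C}G_p(\mathsf u_p)$ is a finite sum $\sum_\nu e^{\mathrm i\nu y/h}\psi_\nu(y)$ over *odd* integers $\nu$. The $\psi_\nu$ have supports of bounded length and uniformly bounded derivatives of each order. Hence the Fourier transform of this product has bounded $\mathbb L^1$ norm, and negligible mass on $|\xi|<1/(2h)$.

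For $|\xi|\ge1/(2h)$, consider
$$\int e^{\mathrm i\xi y}\,\mathcal A(U^\perp+y\chi,z)\,\frac{e^{-y^2/(2\varsigma^2)}}{\sqrt{2\pi}\,\varsigma}\,dy .$$
Move the contour to $\operatorname{Im}y=y_0\operatorname{sign}\xi$, where $y_0=\varepsilon\sqrt{\ln n}$. The Gaussian factor controls the integrand at infinity. The move has three effects.

- The modulus of $e^{\mathrm i\xi y}$ becomes at most $e^{-y_0/(2h)}=n^{-1/(2\kappa_1)}$.
- The modulus of the Gaussian density is multiplied by $\exp(y_0^2/(2\varsigma^2))\le n^C$.
- The factor $\mathcal A$ is evaluated at $U\pm\mathrm iy_0\chi$. Since $\chi$ varies by at most $\sqrt\delta$ on one step, Step 1 applies with $a=y_0$ and $|\mathcal S|\le C\delta^{-1/2}$. By (22), $\mathbb E\int|\mathcal A(U\pm\mathrm iy_0\chi,z)|dz\le Cn^C$.

Therefore $[\![\mathcal Q]\!]\le Cn^{C-1/(2\kappa_1)}$, up to a negligible term. The constant in the exponent depends on $\bar m$, $\rho_0$ and $\Phi_*$, but not on $\kappa_1$. A small enough $\kappa_1$ gives $[\![\mathcal Q]\!]=O(n^{-\bar m-2})$. $\square$

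## References

Bandi, F. M. and Renò, R. (2012). Time-varying leverage effects. *J. Econometrics* 169, 94–113.

Bandi, F. M. and Renò, R. (2018). Nonparametric stochastic volatility. *Econometric Theory* 34, 1207–1255.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Nonparametric estimation for a stochastic volatility model. arXiv:0712.3735, the version discussed here. Published in *Finance Stoch.* 14 (2010), 49–80.

Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19, 263–284.

Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

van Es, B., Spreij, P. and van Zanten, H. (2003). Nonparametric volatility density estimation. *Bernoulli* 9, 451–465.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Gloter, A. (2007). Efficient estimation of drift parameters in stochastic volatility models. *Finance Stoch.* 11, 495–519.

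Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2223–2253.

Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 223–259.

Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* 6, 327–343.

Hoffmann, M. (1999). Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* 79, 135–163.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.* 97, 147–170.

Hull, J. and White, A. (1987). The pricing of options on assets with stochastic volatilities. *J. Finance* 42, 281–300.

Kanaya, S. and Kristensen, D. (2016). Estimation of stochastic volatility models by nonparametric filtering. *Econometric Theory* 32, 861–916.

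Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 885–899.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Maillet, R. and Szymanski, G. (2024). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

Schmisser, E. (2011). Non-parametric drift estimation for diffusions from noisy data. *Statist. Decisions* 28, 119–150.

Schmisser, E. (2012). Non-parametric estimation of the diffusion coefficient from noisy data. *Stat. Inference Stoch. Process.* 15, 193–223.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21, 2393–2418.
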